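\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Maximizing the Squared Distance over an $s$-Symmetric Intersection of $m$ Balls: a Conditional Approximation Threshold of $2s\ln m$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The farthest point from $C_0$ in an intersection $\mathcal Q$ of $m$ balls can be found in polynomial time when $C_0$ lies outside the convex hull of the centers. Inside the hull the problem is NP-hard. We determine how well the squared distance can be approximated when $C_0$ is a center, or an approximate center, of $\mathcal Q$ and the dimension is part of the input.

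Fix a rational $s\ge1$, and suppose that $C_0$ is interior to $\mathcal Q$ and $C_0-\mathcal Q\subseteq s(\mathcal Q-C_0)$. A semidefinite program gives the ratio $(2+o(1))s\ln m$. We prove that no polynomial algorithm attains $(2-\varepsilon)s\ln m$, even for equal radii, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(\ell^{O(\log\log\ell)})$. Assuming only $\mathrm P\ne\mathrm{NP}$, we exclude the ratio $(\ln m)^{1-\varepsilon}$.

Under the first assumption there are three further consequences. The 1999 bound of Nemirovski, Roos and Terlaky for symmetric polytopes is optimal, including its leading constant. The threshold for the width of $m$ points is $\sqrt{2\ln m}$. The logarithmic ratio for quadratic forms on the discrete cube is optimal up to a constant factor.
\end{abstract}

\section{Introduction}

Given rational points $C_0,C_1,\dots,C_m\in\R^n$ and rational radii $r_k>0$, put
\begin{equation}\label{problem}
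\mathcal Q=\bigcap_{k=1}^m\bar{\mathcal B}(C_k,r_k),\qquad
\Opt=\max_{x\in\mathcal Q}\|x-C_0\|^2 ,
\end{equation}
where $\bar{\mathcal B}$ denotes a closed Euclidean ball. An algorithm has \emph{ratio} $G$ if it returns a number $V$ with $\Opt\le V\le G\cdot\Opt$. Finding $x\in\mathcal Q$ with $\|x-C_0\|^2\ge\Opt/G$ yields such a number. From now on we translate so that $C_0=0$.

Fix a rational $s\ge1$. A convex body $K$ is \emph{$s$-symmetric} if $0\in\operatorname{int}K$ and $-K\subseteq sK$. The least such $s$ is Minkowski's measure of asymmetry at $C_0$. The case $s=1$ is central symmetry, and then $4\,\Opt$ is the squared diameter of $\mathcal Q$. We will refer to the hypothesis used in Feige's threshold theorem for set cover \cite{feige}, in which $\ell$ is the input length:
\begin{equation}\tag{H}
\mathrm{NP}\not\subseteq\mathrm{DTIME}\big(\ell^{O(\log\log\ell)}\big).
\end{equation}

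The following earlier results are the closest to ours.
\begin{enumerate}
\item Costandin \cite{cos} studies \eqref{problem} for equal radii. He recalls that it is polynomial for $C_0$ outside $\conv\{C_1,\dots,C_m\}$, treats points on the facets of this hull, and asks what can be done in its interior. There he encodes subset sum, by replacing the facets of a polytope with balls.

\item Xia, Yang and Wang \cite{xyw} obtain the ratio $\big((\sqrt2+\gamma)/(1-\gamma)\big)^2$ when $\gamma=\max_k\|C_k\|/r_k<1$. This is unbounded as the balls approach halfspaces. For a convex body given by an oracle, the best ratio for the squared diameter is of order $n/\log n$ \cite{bgkkls}.

\item Nemirovski, Roos and Terlaky \cite{nrt} maximize a quadratic form over $m$ slabs $|a_k^Tx|\le1$ with ratio $2\ln(2m)$, and obtain a logarithmic ratio for concentric ellipsoids. They show that their relaxation can lose a factor of order $\ln m$. For the Euclidean norm, the lower bounds against arbitrary algorithms are stated for the polar problem, the width of a point set. Every constant ratio is NP-hard \cite{brieden}. The ratio $(\ln m)^\delta$ is hard for some $\delta>0$, unless NP has quasi-polynomial algorithms \cite{vvyz}.

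\item For quadratic forms with zero diagonal on $\{-1,1\}^n$, the ratio $O(\log n)$ is achievable \cite{nrt,cw}. Under quasi-polynomial reductions, Arora et al.\ \cite{abhks} excluded a small power of $\log n$, and Minzer and Zheng \cite{mz} excluded $(\log n)^{1-o(1)}$. These forms are indefinite, so the bounds do not directly concern distances.
\end{enumerate}

We show that, under (H), the best ratio on $s$-symmetric instances of \eqref{problem} is
\[
(2+o(1))\,s\ln m .
\]
The upper bound is Theorem~\ref{upper}, which adapts the rounding of \cite{nrt}. The lower bound, Theorem~\ref{sharp}, is the main result. Theorem~\ref{nphard} shows that the ratio $(\ln m)^{1-\varepsilon}$ is NP-hard already for $s=1$. Both lower bounds also hold for polytopes, and they strengthen the lower bounds in items 3 and 4.

The reduction attaches a vector, called a table, to each question of a two-prover game. A satisfying assignment makes every table a coordinate vector. One could bound the $\ell_1$ norm of each table by testing it against all sign vectors, but this takes exponentially many inequalities and weakens the gap as a function of $m$. We avoid the $\ell_1$ norm altogether. Lemma~\ref{spread} gives linear equations that force the tables of a far-from-satisfiable formula to be spread out. Lemma~\ref{gadget} gives about $e^k$ inequalities that admit all coordinate vectors, but force a spread-out vector to have squared length at most about $1/(2sk)$.

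Several ideas are borrowed. The combination of tables, linear equations and a central limit theorem comes from Guruswami, Raghavendra, Saket and Wu \cite{grsw}, who treat fixed $\ell_p$ norms. A recent hardness result for another ratio of norms over a subspace is \cite{bh}. The Fourier decoding is in the style of H{\aa}stad \cite{hastad}. Lemma~\ref{gadget} plays the role of the partition systems of \cite{feige}, and its use of hashing follows Rabani and Shpilka \cite{rs}.

\section{Geometry Results}

We first pass from polytopes to equal balls, as in \cite{cos}, with an error bound.

\begin{lemma}\label{balls}
Let $\mathcal P=\{x\in\R^n: a_k^Tx\le1,\ 1\le k\le m\}$ be bounded, with nonzero rational $a_k$, and let $\eta\in(0,1)$ be rational. In polynomial time one can find rational $r,C_1,\dots,C_m$ such that $\mathcal Q=\bigcap_k\bar{\mathcal B}(C_k,r)$ satisfies
\[
(1-\eta)\mathcal P\subseteq\mathcal Q\subseteq\mathcal P,\qquad
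\mathcal Q\subseteq\operatorname{int}\conv\{C_1,\dots,C_m\}.
\]
If the list of the $a_k$ is closed under negation, then $\mathcal Q=-\mathcal Q$.
\end{lemma}

\begin{proof}
By linear programming, find a rational $D$ with $\|x\|^2\le D$ on $\mathcal P$, and put $\lambda_0=D/\eta$. The ball of radius $r$ centered at $-\lambda a_k$ is given by
\[
a_k^Tx+\frac{\|x\|^2}{2\lambda}\le\beta_k(\lambda),\qquad
\beta_k(\lambda)=\frac{r^2-\lambda^2\|a_k\|^2}{2\lambda}.
\]
Choose $r$ so that $\beta_k(\lambda_0)\ge1$ for all $k$. The function $\beta_k$ decreases to $-\infty$, so bisection finds a rational $\lambda_k\ge\lambda_0$ with $1-\eta/2\le\beta_k(\lambda_k)\le1$. Set $C_k=-\lambda_ka_k$.

Clearly $\mathcal Q\subseteq\mathcal P$. For $x\in(1-\eta)\mathcal P$, the left side of the $k$th inequality is at most $1-\eta+\eta/2$, so $x\in\mathcal Q$. Since $\lambda_k$ can be chosen to depend only on $\|a_k\|$, symmetry is preserved.

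By polarity, $\conv\{a_k\}$ contains $\bar{\mathcal B}(0,D^{-1/2})$. Hence $\conv\{C_k\}$ contains $0$, all the points $-\lambda_0a_k$, and the ball $\bar{\mathcal B}(0,\sqrt D/\eta)$. The interior of this ball contains $\mathcal Q$.
\end{proof}

The next lemma supplies the constant $2s$.

\begin{lemma}\label{gadget}
Let $s\ge1$ be such that $1/(s+1)$ is a dyadic rational, and let $\varepsilon\in(0,1]$. There are constants $N\ge2$, $c>0$ and $K$ with the following property. For every $d\ge1$ and every power of two $B$, there is a family $\Xi\subseteq\{1,-s\}^d$ with
\[
|\Xi|\le(2dB)^KN^B
\]
such that every $f\in\R^d$ with $\xi^Tf\le1$ for all $\xi\in\Xi$ satisfies
\begin{equation}\label{gadgeteq}
\|f\|^2\le\frac1{(2-\varepsilon)\,sB\ln N}+\frac B{c^2}\,\|f\|_\infty^2 .
\end{equation}
The family can be listed deterministically in time polynomial in $(2dB)^KN^B$.
\end{lemma}

\begin{proof}
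The expected maximum of $N$ independent standard normal variables is $(1+o(1))\sqrt{2\ln N}$. Fix $N$ so that it is strictly larger than $\sqrt{(2-\varepsilon)\ln N}$.

Let $\zeta\in\{1,-s\}^N$ have independent entries, each equal to $-s$ with probability $1/(s+1)$. These entries have mean $0$ and variance $s$. For a constant $p$ chosen below, take $p$-wise independent pairs $(b_i,\zeta_i)$, $1\le i\le d$. Here $b_i$ is uniform in $\{1,\dots,B\}$, and $\zeta_i$ is a copy of $\zeta$ independent of $b_i$. Such pairs can be read from the values of a random polynomial of degree less than $p$ over a binary field of size $O(dB)$. The sample space therefore has at most $(2dB)^K$ points.

For each sample point and each map $a:\{1,\dots,B\}\to\{1,\dots,N\}$, put into $\Xi$ the vector with entries $\xi_i=\zeta_{i,a(b_i)}$. For a unit vector $f$ and a fixed sample point,
\begin{equation}\label{buckets}
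\max_a\xi^Tf=\sqrt{\frac sB}\,\sum_{b=1}^B\max_{j\le N}Z^b_j,
\qquad
Z^b=\sqrt{\frac Bs}\,\sum_{i=1}^d\mathbf 1[b_i=b]\,f_i\,\zeta_i .
\end{equation}

We claim that, for $p$ large enough and $c$ small enough,
\begin{equation}\label{clt}
\sqrt B\,\|f\|_\infty\le c\quad\Longrightarrow\quad
\E\max_jZ^b_j\ge\sqrt{(2-\varepsilon)\ln N}
\end{equation}
for all $d,B,b$ and all unit vectors $f$. Otherwise there is a sequence of counterexamples with $p\to\infty$ and $c\to0$. The mixed moments of $Z^b$ of order at most $p$ are the same as if its summands were independent. The $i$th summand is centered, has covariance $f_i^2I_N$, and has entries bounded by $c\sqrt s$. So in the independent model the covariance is $I_N$, and each joint cumulant of fixed order $q\ge3$ is $O\big((c\sqrt s)^{q-2}\big)$.

Along the sequence, all mixed moments of $Z^b$ therefore converge to those of a standard normal vector in $\R^N$. By the method of moments, $Z^b$ converges to that vector in distribution. Its second moments are bounded, so the expected maximum converges as well. This contradicts the choice of $N$ and proves \eqref{clt}.

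Now take expectations in \eqref{buckets} and rescale. If $\sqrt B\|f\|_\infty\le c\|f\|$, then some $\xi\in\Xi$ has
\[
\xi^Tf\ge\sqrt{(2-\varepsilon)sB\ln N}\,\|f\|,
\]
so $\|f\|^2$ is at most the first term of \eqref{gadgeteq}. In the remaining case it is at most the second term.
\end{proof}

We end the section with the algorithm. The radii may differ here.

\begin{theorem}\label{upper}
For every fixed rational $s\ge1$, there is a deterministic polynomial algorithm with ratio $(2+o(1))s\ln m$ on $s$-symmetric instances of \eqref{problem}. A point of $\mathcal Q$ attaining this ratio can be found in randomized polynomial time.
\end{theorem}

\begin{proof}
Assume $m\ge3$. Put $\rho_k=r_k^2-\|C_k\|^2>0$, $\rho=\min_k\rho_k$ and $a_k=-2C_k/\rho_k$. Then
\[
\mathcal Q=\{x: a_k^Tx+\|x\|^2/\rho_k\le1\text{ for all }k\}.
\]
If $x\in\mathcal Q$, then $-x/s\in\mathcal Q$, so $-s\le a_k^Tx\le1$. It follows that $(1-a_k^Tx)(s+a_k^Tx)\ge0$ and $\|x\|^2\le(1+s)\rho$. Hence $(\mu,Y)=(x,xx^T)$ is feasible for the semidefinite program
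\begin{align*}
V=\max\ \tr Y\quad\text{subject to}\quad
&Y\succeq\mu\mu^T,\qquad \tr Y\le(1+s)\rho,\\
&a_k^T\mu+\tr Y/\rho_k\le1\quad\text{for all }k,\\
&a_k^TYa_k\le s-(s-1)a_k^T\mu\quad\text{for all }k.
\end{align*}
Thus $V\ge\Opt$. The program is bounded and strictly feasible. It can be solved in polynomial time with an error that is absorbed in the $o(1)$ term.

Take an optimal pair. Since $\|\mu\|^2\le\tr Y$, we have $\mu\in\mathcal Q$. Put
\[
X=Y-\mu\mu^T,\qquad z_k=a_k^T\mu\le1,\qquad \lambda=\frac{s-1}{2s}<\frac12 .
\]
Then $1-\lambda z_k>0$ and
\[
a_k^TXa_k\le s(1-2\lambda z_k)\le s(1-\lambda z_k)^2 .
\]
Let $\eta=1/\ln m$ and $\kappa^2=2s\ln(12m/\eta^2)$, and let $g$ be a centered normal vector with covariance $X$. With probability at least $1-\eta^2/6$,
\[
|a_k^Tg|\le\kappa(1-\lambda z_k)\quad\text{for all }k .
\]
Since $\E\|g\|^4\le3(\tr X)^2$, the Paley--Zygmund inequality gives $\|g\|^2\ge(1-\eta)\tr X$ with probability at least $\eta^2/3$. So both events occur with probability at least $\eta^2/6$.

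When they do, choose the sign of $g$ so that $\mu^Tg\ge0$. The vector $y=\lambda\mu+g/\kappa$ satisfies $a_k^Ty\le1$ for all $k$, and $\|y\|^2\ge(1-\eta)\tr X/\kappa^2$. Shrink $y$ toward $0$ until the last inequality is an equality. Then $\|y\|^2\le(1+s)\rho/\kappa^2\le\eta\rho$, so $x=(1-\eta)y$ lies in $\mathcal Q$. Finally,
\[
V=\|\mu\|^2+\tr X\le\Big(1+\frac{\kappa^2}{(1-\eta)^3}\Big)\max\{\|\mu\|^2,\|x\|^2\}.
\]
The factor is $(2+o(1))s\ln m$, and $O(\ln^2m)$ trials find $x$ with constant probability.
\end{proof}

\begin{remark}
For equal radii and centers equidistant from $C_0$, the parameter $s$ is controlled by the position of $C_0$ in the hull $\mathcal K$ of the centers. Indeed, all $\rho_k$ equal $\rho$, and $x\in\mathcal Q$ means that $\|x\|^2-2C^Tx\le\rho$ for every $C\in\mathcal K$. If $-\mathcal K\subseteq s\mathcal K$, the choice $C=-C_k/s$ shows that $-x/s\in\mathcal Q$.
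\end{remark}

\section{Application: Satisfiability}

Let $\Phi$ be a 3-CNF formula with $M$ clauses, each on three distinct variables. By the PCP theorem \cite{almss} (see also \cite{feige}), there is $\delta_0>0$ for which it is NP-hard to distinguish two cases. Either $\Phi$ is satisfiable, or every assignment violates at least $\delta_0M$ clauses. In the second case we call $\Phi$ \emph{far from satisfiable}.

In the clause--variable game, one player receives a uniform clause and returns one of its seven satisfying assignments. The other receives a uniform variable of that clause and returns a bit. They win if they agree on that variable. If $\Phi$ is far from satisfiable, they win with probability at most $1-\delta_0/3$. By Raz's parallel repetition theorem \cite{raz}, there is then an absolute constant $\gamma<1$ such that, for every $j$, they win $j$ independent copies simultaneously with probability at most $\gamma^j$. Put
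\[
\theta=\sqrt{(3+\gamma)/4}<1 .
\]

\subsection{Construction of the polytope associated to a formula}

Let $R\ge1$. For a tuple $u=(u_1,\dots,u_R)$ of clauses, let $\Sigma_u$ be the set of the $7^R$ tuples $\sigma=(\sigma_1,\dots,\sigma_R)$ in which $\sigma_i$ is a satisfying assignment of $u_i$. We work in the space of vectors $f=(f_u)_u$ with tables $f_u\in\R^{\Sigma_u}$. Its dimension is $(7M)^R$, and $\|f\|^2=M^R\,\E_u\|f_u\|^2$.

Let $S=(S_1,\dots,S_R)$, where $S_i$ is a set of variables of $u_i$. Define
\[
\chi_S(\sigma)=\prod_{i=1}^R\prod_{v\in S_i}(-1)^{\sigma_i(v)},\qquad
\hat f_u(S)=\sum_{\sigma\in\Sigma_u}f_u(\sigma)\chi_S(\sigma).
\]
Extend $f_u$ by zero to all $8^R$ tuples of assignments. Fourier inversion and Parseval's identity give, for uniform $S$,
\begin{equation}\label{fourier}
f_u(\sigma)=\E_S\,\hat f_u(S)\chi_S(\sigma),\qquad
\|f_u\|^2=\E_S\,\hat f_u(S)^2 .
\end{equation}
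Let $\mathcal V$ be the subspace defined by the equations
\[
\hat f_u(S)=\hat f_{u'}(S)\quad\text{whenever both sides are defined.}
\]

\begin{lemma}\label{spread}
If $\Phi$ is satisfiable, then $\mathcal V$ contains a vector all of whose tables are coordinate vectors. If $\Phi$ is far from satisfiable, then every $f\in\mathcal V$ satisfies
\[
\E_u\|f_u\|_\infty\le\theta^R\big(\E_u\|f_u\|^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
For the first statement, let $f_u$ be the indicator of the restriction of a satisfying assignment. Then $\hat f_u(S)$ depends only on $S$.

For the second, write $F(S)$ for the common value of $\hat f_u(S)$. Choose $\sigma^u\in\Sigma_u$ and a sign $e_u$ with $e_uf_u(\sigma^u)=\|f_u\|_\infty$. By \eqref{fourier},
\begin{equation}\label{corr}
\E_u\|f_u\|_\infty=\E_{u,S}\,F(S)\,e_u\chi_S(\sigma^u).
\end{equation}

We generate $(u,S)$ independently in each coordinate $i$. First choose $u_i$ uniformly. Then proceed in one of two ways.
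\begin{enumerate}
\item With probability $1/4$, call $i$ \emph{open}. Choose a uniform variable $v_i$ of $u_i$, and toss a fair coin to decide between $S_i=\emptyset$ and $S_i=\{v_i\}$.
\item Otherwise call $i$ \emph{closed}. Take each singleton as $S_i$ with probability $1/9$, and each of the four larger sets with probability $1/6$.
\end{enumerate}
The empty set has total probability $1/8$, each singleton has $1/24+1/12=1/8$, and each larger set has $1/8$. So $(u,S)$ has the distribution required in \eqref{corr}.

Let $I$ be the set of open coordinates. Let $\mathcal D$ consist of $I$, the pairs $(v_i,S_i)$ for $i\in I$, and the pairs $(u_i,S_i)$ for $i\notin I$. Then $\mathcal D$ determines $F(S)$. Condition on $\mathcal D$ in \eqref{corr}, and apply the Cauchy--Schwarz inequality and \eqref{fourier}. This gives
\[
\big(\E_u\|f_u\|_\infty\big)^2\le
\E_u\|f_u\|^2\cdot\E\big[e_ue_{u'}\chi_S(\sigma^u)\chi_S(\sigma^{u'})\big],
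\]
where $u'$ is a conditionally independent copy of $u$ given $\mathcal D$.

Given $I$, the coins of the open coordinates are independent of all the other choices, including $u$ and $u'$. Averaging the last product over these coins gives zero unless
\begin{equation}\label{agree}
\sigma^u_i(v_i)=\sigma^{u'}_i(v_i)\quad\text{for all }i\in I .
\end{equation}
In all cases the average is at most $1$. So the last expectation is at most the probability of \eqref{agree}.

Fix $I$ and the data of the closed coordinates, and consider the following strategy for $|I|$ copies of the game. The first player receives $(u_i)_{i\in I}$ and answers according to $\sigma^u$. The second receives $(v_i)_{i\in I}$, samples $u'$ privately, and answers with the bits $\sigma^{u'}_i(v_i)$. They win exactly when \eqref{agree} holds. Hence the probability of \eqref{agree} is at most $\E\gamma^{|I|}=\theta^{2R}$.
\end{proof}

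Now fix $\varepsilon\in(0,1)$ and $s\ge1$ with $1/(s+1)$ dyadic. Take $N,c,K$ from Lemma~\ref{gadget}, and assume that $M$ is large. Set
\[
R=\Big\lceil\frac{5\ln\ln M}{\ln(1/\theta)}\Big\rceil,\qquad K'=2K+3,
\]
and let $B$ be the least power of two with
\[
\varepsilon B\ln N\ge K'R\ln M .
\]
Then $B\le(\ln M)^2$ and $\theta^R\le(\ln M)^{-5}$, so $B^2\theta^R\to0$.

Let $\Xi$ be the family of Lemma~\ref{gadget} for $d=7^R$, and identify each $\Sigma_u$ with $\{1,\dots,d\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$, which is a rational matrix. Define $\mathcal P_\Phi$ as the set of all $f$ such that $h=\Pi f$ satisfies
\begin{align}
&|\hat h_u(S)|\le1&&\text{for all }u,S,\label{c1}\\
&-s\le\xi^Th_u\le1&&\text{for all }u\text{ and all }\xi\in\Xi,\label{c2}\\
&\|f-h\|_\infty\le7^{-R}B^{-1}.\label{c3}
\end{align}
Inequalities whose linear form vanishes identically are dropped. Each of these slabs satisfies $-K_0\subseteq sK_0$ and has $0$ in its interior. By \eqref{fourier}, \eqref{c1} and \eqref{c3}, their intersection is bounded. Thus $\mathcal P_\Phi$ is an $s$-symmetric polytope.

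For large $M$, the number $m$ of inequalities satisfies
\[
m\le2M^R\big(8^R+|\Xi|+7^R\big)\le M^{K'R}N^B,
\]
and therefore
\begin{equation}\label{count}
\ln m\le(1+\varepsilon)B\ln N .
\end{equation}
Since $B=O(R\ln M)$, the construction takes time $M^{O(R)}=M^{O(\log\log M)}$.

\subsection{The threshold}

\begin{lemma}\label{gap}
If $\Phi$ is satisfiable, then $\max_{f\in\mathcal P_\Phi}\|f\|^2\ge M^R$. If $\Phi$ is far from satisfiable, then
\[
\max_{f\in\mathcal P_\Phi}\|f\|^2\le\frac{(1+o(1))\,M^R}{(2-\varepsilon)\,sB\ln N}.
\]
\end{lemma}

\begin{proof}
The vector in the first part of Lemma~\ref{spread} has $\hat f_u(S)=\pm1$ and $\xi^Tf_u\in\{1,-s\}$. So it lies in $\mathcal P_\Phi$, and its squared length is $M^R$.

Suppose that $\Phi$ is far from satisfiable, and let $f\in\mathcal P_\Phi$ and $h=\Pi f$. By \eqref{fourier} and \eqref{c1}, every table has $\|h_u\|_\infty\le\|h_u\|\le1$. Lemma~\ref{spread} then gives
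\[
\E_u\|h_u\|_\infty^2\le\E_u\|h_u\|_\infty\le\theta^R .
\]
By \eqref{c2}, inequality \eqref{gadgeteq} applies to every $h_u$. Together with \eqref{c3}, this yields
\[
\frac{\|f\|^2}{M^R}=\E_u\|h_u\|^2+\frac{\|f-h\|^2}{M^R}
\le\frac1{(2-\varepsilon)sB\ln N}+\frac{B\theta^R}{c^2}+\frac1{B^2}.
\]
The last two terms are $o(1/B)$.
\end{proof}

\begin{theorem}\label{sharp}
Assume \textup{(H)}, and fix a rational $s\ge1$ and $\varepsilon_0>0$. No polynomial algorithm has ratio $(2-\varepsilon_0)s\ln m$, for all large $m$, on $s$-symmetric instances of \eqref{problem}. This holds even when the radii are equal and $\mathcal Q\subseteq\operatorname{int}\conv\{C_1,\dots,C_m\}$. It also holds for maximizing $\|x\|^2$ over $s$-symmetric polytopes given by $m$ inequalities.
\end{theorem}

\begin{proof}
Let $\varepsilon>0$ be small. If $s=1$, put $s'=1$. Otherwise choose $s'\ge1$ with $(1-\varepsilon)s\le s'<s$ and $1/(s'+1)$ dyadic. Build $\mathcal P_\Phi$ with the parameter $s'$. By Lemma~\ref{gap} and \eqref{count}, the bounds on its optimum in the two cases differ by a factor of at least
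\[
(1-o(1))\,\frac{(2-\varepsilon)(1-\varepsilon)}{1+\varepsilon}\;s\ln m .
\]

Apply Lemma~\ref{balls} with a rational constant $\eta\le\varepsilon$, taking also $\eta\le1-s'/s$ if $s>1$. This loses at most a factor $(1-\varepsilon)^2$ in the gap. For $s=1$ the resulting $\mathcal Q$ is centrally symmetric. For $s>1$,
\[
-\mathcal Q\subseteq-\mathcal P_\Phi\subseteq s'\mathcal P_\Phi
\subseteq\frac{s'}{1-\eta}\,\mathcal Q\subseteq s\mathcal Q .
\]
If $\varepsilon$ is small enough and $M$ is large, the gap exceeds $(2-\varepsilon_0)s\ln m$ for both $\mathcal P_\Phi$ and $\mathcal Q$. An algorithm with that ratio would distinguish the two cases for $\Phi$ in time $M^{O(\log\log M)}$, contradicting (H).
\end{proof}

\subsection{A reduction of polynomial size}

The repetition above makes the reduction slightly superpolynomial. To obtain NP-hardness we replace the equations of $\mathcal V$ by inequalities, at some cost in the gap.

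A \emph{projection game} is a biregular bipartite multigraph on $U\cup W$, with a label set at each vertex. Each edge $e=(u,w)$ carries a map $\pi_e$ from the labels of $u$ to the labels of $w$. The \emph{value} is the largest fraction of edges on which a labeling satisfies these maps.

Moshkovitz and Raz \cite{mr} reduce satisfiability of formulas of size $M$ to distinguishing value $1$ from value at most $\rho$. Their games have size $M^{1+o(1)}\mathrm{poly}(1/\rho)$ and label sets of size $\exp(\mathrm{poly}(1/\rho))$. Dinur and Steurer \cite{ds} show that $j$ parallel copies of a projection game of value at most $\rho$ have value at most $(4\rho)^{j/4}$.

Fix $\alpha\in(0,1/5)$. Take $\rho=(\ln M)^{-\beta}$ with $\beta>0$ small, and let $j$ be a large constant. As in \cite{ds}, we obtain a polynomial reduction to games with at most $e^L$ labels per vertex and with value either $1$ or at most $\delta$, where
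\[
L=(\ln M)^\alpha,\qquad\delta=(\ln M)^{-6}.
\]

\begin{theorem}\label{nphard}
For every $\varepsilon>0$, the ratio $(\ln m)^{1-\varepsilon}$ is NP-hard for centrally symmetric instances of \eqref{problem} with equal radii. The same holds for centrally symmetric polytopes given by $m$ inequalities.
\end{theorem}

\begin{proof}
Take a game as above, with label set $\Sigma$ on $W$, and put
\[
t=\lfloor(\ln M)^{1-\alpha}\rfloor,\quad
H=\lceil2L\rceil,\quad
\eta=(\ln M)^{-2},\quad
D=\lceil e^L(8t/\eta)^2\rceil .
\]
Let $B$ be the power of two in $[\ln M,2\ln M)$. Take $\Xi$ from Lemma~\ref{gadget} with $s=1$, $d=|\Sigma|$, and with its accuracy parameter equal to $1$.

Let $\Delta$ be the degree on $U$. Choose a prime $q$ between $\max(\Delta,D)$ and $2\max(\Delta,D)$. For $u\in U$, list its edges cyclically as $e(0),\dots,e(q-1)$. The frequency of each edge in this list lies between $1/(2\Delta)$ and $2/\Delta$. A \emph{window} at $u$ is a list $(e(a+ib))_{0\le i<D}$, with $a,b\in\mathbb Z_q$.

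Consider $t$ pairs $(e_i,\sigma_i)$, where the edges $e_i=(u,w_i)$ come from one window and $\sigma_i\in\Sigma$. Repetitions are allowed. Call this tuple \emph{scattered} if every label $\lambda$ of $u$ satisfies $\pi_{e_i}(\lambda)=\sigma_i$ for at most $H$ indices $i$.

Define a centrally symmetric polytope of vectors $g=(g_w)_{w\in W}$, $g_w\in\R^\Sigma$, by
\begin{align}
&\|g_w\|_\infty\le1,\qquad|\xi^Tg_w|\le1
&&\text{for all }w\in W,\ \xi\in\Xi,\label{d1}\\
&\Big|\sum_{i=1}^t\pm g_{w_i}(\sigma_i)\Big|\le H
&&\text{for all scattered tuples and all signs.}\label{d2}
\end{align}
We have $(2D|\Sigma|)^t=e^{O(Lt)}=M^{O(1)}$ and $|\Xi|=M^{O(1)}$. So the construction is polynomial, and $\ln m=O(\ln M)$.

If the game has value $1$, the indicators of a perfect labeling satisfy \eqref{d1} and \eqref{d2}. They give $\E_w\|g_w\|^2=1$.

Suppose that the value is at most $\delta$, and let $g$ be feasible. Give each $w$ a label $\sigma_w$ that maximizes $|g_w(\sigma)|$. Call $w$, and every edge at $w$, \emph{heavy} if $|g_w(\sigma_w)|>H/t$. For $u\in U$, let $p_u$ be the fraction of its edges that are heavy. Let $\nu_u$ be the largest fraction of its edges that one label of $u$ satisfies against the labels $\sigma_w$. Then $\E_u\nu_u\le\delta$.

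We claim that no $u$ has both $p_u\ge\eta$ and $\nu_u\le\eta/(16t)$. Suppose that some $u$ does. The entries of a random window at $u$ are pairwise independent. By Chebyshev's inequality, the frequency in the window of any fixed set of edges differs from its frequency in the whole list by more than $\eta/(8t)$ with probability at most $e^{-L}/4$. Apply this to the heavy edges, and to the edges satisfied by each label of $u$. We find a window in which at least a fraction $\eta/4$ of the entries are heavy, while each label satisfies at most a fraction $\eta/(4t)$ of the entries.

Draw $t$ heavy entries of this window independently and uniformly. A given label satisfies each of them with probability at most $1/t$. It therefore satisfies more than $H$ of them with probability at most
\[
\frac1{(H+1)!}\le2^{-H}<e^{-L}.
\]
Hence some tuple $(e_i,\sigma_{w_i})$ of heavy edges is scattered. With suitable signs it violates \eqref{d2}, which proves the claim.

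By biregularity and Markov's inequality, the fraction of heavy vertices is
\[
\E_up_u\le\eta+16t\delta/\eta\le2\eta
\]
for large $M$. Now \eqref{gadgeteq} and \eqref{d1} give
\[
\E_w\|g_w\|^2\le\frac1{B\ln N}+\frac B{c^2}\Big(\frac{H^2}{t^2}+2\eta\Big)
=O\big((\ln M)^{4\alpha-1}\big).
\]
Choosing $\alpha<\varepsilon/4$ proves the statement for polytopes. Lemma~\ref{balls} transfers it to equal balls.
\end{proof}

\subsection{Two consequences}

For $s=1$, Theorem~\ref{sharp} shows that under (H) no polynomial algorithm improves the leading term of the bound $2\ln(2m)$ of \cite{nrt}. By polarity the same is true for the width of a point set, which is the least distance between two parallel hyperplanes enclosing it.

\begin{corollary}
Under \textup{(H)}, the best polynomial-time ratio for the width of $m$ points in $\R^n$ is $(1+o(1))\sqrt{2\ln m}$. For every $\varepsilon>0$, the ratio $(\ln m)^{1/2-\varepsilon}$ is NP-hard.
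\end{corollary}

\begin{proof}
If $\mathcal P=\{x:a_k^Tx\le1\}$ is bounded and the list $(a_k)$ is closed under negation, then the width of this list is $2/\max_{x\in\mathcal P}\|x\|$. Theorems~\ref{sharp} and \ref{nphard} give the lower bounds.

For the upper bound, we may assume that the points $p_k$ affinely span $\R^n$. Their width is $2/\max\|x\|$, where $(x,z)\in\R^{n+1}$ ranges over the intersection of the $m$ slabs $|p_k^Tx-z|\le1$. The bound of \cite{nrt} applies to this maximum.
\end{proof}

\begin{corollary}
Consider maximizing $\sum_{i\ne j}A_{ij}z_iz_j$ over $z\in\{-1,1\}^n$. There is $c_0>0$ such that, under \textup{(H)}, no polynomial algorithm has ratio $c_0\ln n$. For every $\varepsilon>0$, the ratio $(\ln n)^{1-\varepsilon}$ is NP-hard.
\end{corollary}

\begin{proof}
For $s=1$, both reductions produce a polytope $\{x:\|Tx\|_\infty\le1\}$, where $T$ has $m$ rows and full column rank. They also produce a number $\nu$, equal to $M^R$ or $|W|$, and an integer gap $G=O(\ln m)$. The maximum of $\|x\|^2$ is at least $\nu$ in the satisfiable case and at most $\nu/G$ in the other. It is always at most $m\nu$.

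Let $T^+=(T^TT)^{-1}T^T$, and define a quadratic form on $\R^m$ by
\[
\psi(y)=\frac1\nu\|T^+y\|^2-\frac2G\|y-TT^+y\|^2 .
\]
In the satisfiable case, some $y=Tx\in[-1,1]^m$ has $\psi(y)\ge1$. In the other case, take any $y\in[-1,1]^m$ and put $\omega=\|y-TT^+y\|$. Then $\|TT^+y\|_\infty\le1+\omega$, so
\[
\psi(y)\le\frac{(1+\omega)^2-2\omega^2}G\le\frac2G .
\]
In both cases $\|TT^+y\|_\infty\le\|y\|$, so the diagonal entries satisfy $|\psi_{kk}|\le m+2$.

We remove the diagonal by averaging, as in \cite{abhks}. Replace each $y_k$ by the mean of $m^3$ new sign variables, and delete the diagonal of the resulting form. At every sign vector the deletion changes the value by at most $\sum_k|\psi_{kk}|/m^3\le2/m$. So in the second case the maximum is at most $2/G+2/m$. In the satisfiable case, independent signs with means $y_k$ give expected value at least $1-2/m$. There are $n=m^4$ variables, and the gap is at least $G/3$ for large $m$. Theorems~\ref{sharp} and \ref{nphard} now give the two statements.
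\end{proof}

\section{Conclusion}

The question of \cite{cos} about points inside the convex hull of the centers has a sharp answer when the intersection of balls has fixed asymmetry $s$ at the given point. Under (H), the squared maximum distance can be approximated within $(2+o(1))s\ln m$ and no better, and a single semidefinite program attains this ratio.

Under $\mathrm P\ne\mathrm{NP}$ alone we have proved only that the exponent of $\ln m$ is optimal. Whether the constant $2s$ is optimal under this weaker assumption remains open. We also do not treat the case in which $s$ grows with the input.

\end{document}
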